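\documentclass[aps,fleqn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Synchronization Engineering: A Short Proof of the Design Theorem
for Harmonic Signals and an Extension to Generic Waveforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the design theorem of Kori, Rusin, Kiss, and
Hudson. If the observed waveform is harmonic and the harmonics
$0,\ldots,S$ of the phase response function are nonzero, then delayed
polynomial feedback of order $S$ produces every interaction function of
degree at most $S$. The proof is a division argument that uses only
leading terms. When no harmonic of the response function vanishes and
$S\ge1$, the conclusion is shown to fail for every other waveform. For
an open and dense set of waveforms, including all nearly harmonic ones,
the harmonics $0,\ldots,S$ of the interaction function can still be
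prescribed exactly.
\end{abstract}

\maketitle

{\bf The collective behavior of weakly coupled, identical rhythmic
elements is governed by one periodic function, the interaction function.
Synchronization engineering shapes this function by feeding back powers
of a measured signal, each power with one gain and one delay. For a
sinusoidal signal, and elements that respond to the required harmonics,
the method works because two sinusoids of equal frequency differ only by
a gain and a delay. The present paper derives the design theorem from
this fact and then examines how much of it survives when the signal is
not sinusoidal.}

\section{Introduction}
Populations of oscillators in biology and chemistry can synchronize,
split into clusters, or remain incoherent. When the coupling is weak,
these states are described by phase models \cite{winfree80,kuramoto84}.
Kiss {\it et al.} \cite{kiss07} used such models to select states in
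electrochemical experiments by delayed polynomial feedback. The method
has since been applied to dissimilar oscillators \cite{rusin10} and to
neurons \cite{rusin11}. Related designs use additional delays
\cite{bick17}, inputs that depend on the phase of the receiving
oscillator \cite{namura25}, or nonpairwise coupling \cite{muolo26}.

The theory is due to Kori {\it et al.} \cite{kori08}. Its central
assertion is that feedback of order $S$ yields any interaction function
with harmonics $0,\ldots,S$, as long as the response function contains
these harmonics. For a harmonic waveform, the proof in Sec.~IV\,A of
that paper expands each power of the signal by the binomial theorem,
regroups the double sum by frequency, and solves the resulting system by
back substitution. We know of no other proof. For inharmonic waveforms,
Ref.~\cite{kori08} gives a first order expansion and recommends
numerical optimization, but does not prove that a solution exists.

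Here the theorem is proved without the expansion, the double sum, or the
system of equations. The idea of treating the highest harmonic first is
taken from Ref.~\cite{kori08}; the simplification is that the lower
coefficients never have to be known. Because the assertion is first made
in Ref.~\cite{kori08} with no condition on the waveform, we also examine
it in that generality. We show that it is false as an exact statement,
and prove that it holds for the harmonics $0,\ldots,S$ when the waveform
is generic. To our knowledge, these two results are new.

Sec.~\ref{sec:model} describes the model and states the results.
Sec.~\ref{sec:proof} contains the whole proof of the design theorem, and
Sec.~\ref{sec:sharp} shows that its assumptions are needed. Inharmonic
waveforms are treated in Sec.~\ref{sec:inharmonic} and the Appendix.

\section{Phase Model and Design Problem} \label{sec:model}
We use the setting of Ref.~\cite{kori08}. An oscillator of frequency
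$\omega$ has a waveform $x(\phi)$, from which the mean has been
subtracted, and a phase response function $Z(\phi)$. Both are real,
continuous, and $2\pi$ periodic. Feedback of order $S$ is the signal
\begin{equation}
 h(\phi)=\sum_{n=0}^S k_n\,x(\phi-\theta_n)^n, \label{h}
\end{equation}
with real gains $k_n$ and delays $\tau_n=\theta_n/\omega$. For $N$
identical oscillators under global feedback with a small overall gain
$K$, the phase model is
\begin{equation}
 \frac{d\phi_i}{dt}=\omega+\frac{K}{N}\sum_{j=1}^N H(\phi_j-\phi_i),
 \qquad
 H(\phi)=\frac{1}{2\pi}\int_0^{2\pi}Z(s)\,h(\phi+s)\,ds. \label{H}
\end{equation}
As in Ref.~\cite{kori08}, the design problem concerns the interaction
function $H$ defined by Eq.~(\ref{H}).

We write $f_l$ for the coefficient of $e^{-il\phi}$ in the Fourier
series of $f$, so that $f_{-l}=f_l^*$ for real $f$. The degree of a
trigonometric polynomial is the order of its highest nonzero harmonic.
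A {\em target} is a real trigonometric polynomial $T$ of degree at most
$S$. The waveform is {\em harmonic} if
$x(\phi)=ae^{-i\phi}+a^*e^{i\phi}$ with $a\ne0$. Throughout, we assume
\begin{equation}
 Z_l\neq0\qquad (l=0,\ldots,S). \label{Z}
\end{equation}
The design theorem is the following statement.
\begin{itemize}
 \item[(i)] {\em If $x$ is harmonic, then for every target $T$ there is
 feedback of order $S$ with $H=T$.}
\end{itemize}
For the other two results let $S\ge1$. We call $x$ {\em nondegenerate}
(at order $S$) if $(h_1,\ldots,h_S)\ne0$ for all delays and all gains
$k_1,\ldots,k_S\ge0$ that are not all zero.
\begin{itemize}
 \item[(ii)] {\em Suppose that $Z_l\ne0$ for all $l$. If feedback of
 order $S$ produces every target exactly, then $x$ is harmonic.}
 \item[(iii)] {\em If $x$ is nondegenerate, then for every target $T$
 there is feedback of order $S$ with $H_l=T_l$ for $|l|\le S$. The
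 nondegenerate waveforms include the harmonic ones and form an open and
 dense set in the uniform norm.}
\end{itemize}

\section{Feedback Design with Harmonic Signals}
\subsection{Proof of the Design Theorem} \label{sec:proof}
Let $G_n$ be the interaction function produced by $h=x^n$, so that
\begin{equation}
 H(\phi)=\sum_{n=0}^S k_n\,G_n(\phi-\theta_n). \label{sum}
\end{equation}
The power $x^n$ has degree $n$ with leading coefficient $a^n$, and the
integral in Eq.~(\ref{H}) multiplies $e^{-il\phi}$ by $Z_{-l}$. By
Eq.~(\ref{Z}), $G_n$ therefore has degree exactly $n$ for $n\le S$.

We use induction on $S$. For $S=0$, the target is a multiple of the
nonzero constant $G_0$. For $S\ge1$, the highest harmonic of $G_S$ is a
nonzero sinusoid of frequency $S$, so a gain $k_S$ and a shift
$\theta_S$ turn it into the $S^{\rm th}$ harmonic of $T$. Then
$T(\phi)-k_SG_S(\phi-\theta_S)$ has degree at most $S-1$, and by
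induction it is produced by the terms $n<S$ of Eq.~(\ref{sum}). This
proves (i). $\square$

\medskip
The proof also supplies the parameters. If $R$ is the remainder on
reaching order $n\ge1$, the step is
\begin{equation}
 k_ne^{in\theta_n}=\frac{R_n}{a^nZ_{-n}},
\end{equation}
and one may take $k_n\ge0$ and $0\le\theta_n<2\pi/n$. For example, let
$a=1$ and take the target $T=\sin(\phi-\alpha)-r\sin2\phi$ of
Ref.~\cite{hansel93}. The three steps give
\begin{equation}
 k_2e^{2i\theta_2}=-\frac{ir}{2Z_{-2}},\qquad
 k_1e^{i\theta_1}=\frac{ie^{i\alpha}}{2Z_{-1}},\qquad k_0=-2k_2 .
\end{equation}
In a network where each link has its own gains and delays, the theorem
applies link by link, with the waveform of the sender and the response
function of the receiver.

\subsection{Necessity of the Assumptions} \label{sec:sharp}
Equation~(\ref{H}) gives $H_l=Z_{-l}h_l$, so condition (\ref{Z}) is
necessary, as noted in Ref.~\cite{kori08}.

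To prove (ii), regard each $H_l$ as a real analytic function of
$p=(k_0,\ldots,k_S,\theta_1,\ldots,\theta_S)\in\mathbb{R}^{2S+1}$. Let
$E$ be the closed set of $p$ for which $H_l=0$ for all $l>S$. By
assumption, the smooth map $p\mapsto(H_0,\ldots,H_S)$ sends $E$ onto
$\mathbb{R}\times\mathbb{C}^S=\mathbb{R}^{2S+1}$. A smooth map between
spaces of equal dimension sends null sets to null sets, so $E$ has
positive measure. A real analytic function on $\mathbb{R}^{2S+1}$ that
vanishes on such a set is identically zero. Hence $H_l=0$, and therefore
$h_l=0$, for all $l>S$ and all $p$.

Taking $h=x$ shows that $x$ is a trigonometric polynomial. It is nonzero
because nonconstant targets are produced, so it has some degree $d\ge1$.
Taking $h=x^S$ gives $Sd\le S$. Thus $d=1$, which proves (ii). $\square$

\medskip
Consequently, (i) already covers every waveform for which exact design
follows from condition (\ref{Z}) alone.

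\section{Use of Inharmonic Signals} \label{sec:inharmonic}
For an inharmonic waveform we ask that $H$ agree with $T$ in the
harmonics $|l|\le S$. This is exact design whenever $Z$ has no higher
harmonics. Even this weaker goal needs a condition on the waveform.
Consider $x=\cos2\phi+\cos(2S+1)\phi$, whose minimal period is $2\pi$.
The frequencies in $x^n$ have the form $2p+(2S+1)q$ with integers
$|p|+|q|\le n$. Such a frequency equals $1$ only if $|q|\ge1$ and
$|p|\ge S$. Hence $H_1=0$ for all feedback of order $S$.

\subsection{Nondegenerate Waveform}
Combine each gain and delay into $w_n=k_ne^{i\theta_n}$, with $k_n\ge0$
and $n=1,\ldots,S$. For a complex $S\times S$ matrix $C=(c_{ln})$ define
$F_C:\mathbb{C}^S\to\mathbb{C}^S$ by
\begin{equation}
 F_C(w)_l=\sum_{n=1}^S c_{ln}\,k_ne^{il\theta_n}\qquad(l=1,\ldots,S).
\end{equation}
This map is continuous in $(C,w)$, and $F_C(tw)=tF_C(w)$ for $t\ge0$.
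Put $\delta(C)=\min_{|w|=1}|F_C(w)|$, and let $B$ be the set of matrices
with $\delta(C)=0$. For the matrix $C(x)$ with entries $(x^n)_l$, we
have $F_{C(x)}(w)=(h_1,\ldots,h_S)$. Thus $x$ is nondegenerate exactly
when $C(x)\notin B$.

We show that $F_C$ is onto for every $C\notin B$. The tool is the
Brouwer degree $\deg(F,y)$ of a continuous map $F$ on the unit ball of
$\mathbb{C}^S$, defined when $y$ is not in the image of the unit sphere
(Ref.~\cite{deimling85}, Chap.~1). It is constant under continuous
changes of $F$ and $y$ that preserve this condition, and it vanishes if
$y$ is not attained. If $F$ is smooth with positive Jacobian near each
preimage of $y$, it is the number of preimages. The value found below is
a special case of known results on maps with circle symmetry
\cite{fadell82,ize89}, but we derive it directly.

First, $B$ is small. Suppose that $F_C(w)=0$ with $k_m>0$. Dividing all
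gains by $k_m$ and subtracting $\theta_m$ from all phases preserves this
equation, so we may assume $w_m=1$. Then
\begin{equation}
 c_{lm}=-\sum_{n\ne m}c_{ln}\,k_ne^{il\theta_n}\qquad(l=1,\ldots,S).
\end{equation}
Thus $C$ is a smooth function of its other columns and of the other
gains and phases, which make up $2S(S-1)+2(S-1)=2S^2-2$ real variables.
It follows that $B$ is covered by $S$ smooth images of
$\mathbb{R}^{2S^2-2}$, while the space of matrices has real dimension
$2S^2$.

Next, $B$ can be avoided. Fix $A\notin B$. If the segment from $A$ to a
matrix $D$ meets $B$, then $D=A+t(M-A)$ with $M\in B$ and $t\ge1$. These
$D$ lie in $S$ smooth images of $\mathbb{R}^{2S^2-1}$ and so form a null
set. The identity matrix $I$ is not in $B$, since $|F_I(w)|=|w|$. Hence
for almost every $D$ the segments from $C$ to $D$ and from $D$ to $I$
both avoid $B$, and $\deg(F_C,0)=\deg(F_I,0)$.

Finally, $F_I$ acts on the $l^{\rm th}$ coordinate by
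$ke^{i\theta}\mapsto ke^{il\theta}$. A point of the open unit ball with
no zero coordinate has $S!$ preimages, all with positive Jacobian, so
$\deg(F_I,0)=S!$. Therefore $\deg(F_C,y)=S!$ for $|y|<\delta(C)$, and
all such $y$ are attained. By homogeneity, every $y\in\mathbb{C}^S$
equals $F_C(w)$ for some $w$, and
\begin{equation}
 |w|\le |y|/\delta(C). \label{gain}
\end{equation}
Taking $C=C(x)$ and $y_l=T_l/Z_{-l}$ gives $H_l=T_l$ for $1\le|l|\le S$.
The gain $k_0$ affects only $H_0$, and since $Z_0\ne0$ it can be chosen
to give $H_0=T_0$. This proves the first part of (iii). $\square$

\subsection{Nearly Harmonic Waveform}
A harmonic waveform is nondegenerate: if $m\ge1$ is the largest index
with $k_m\neq0$, then $h_m=k_ma^me^{im\theta_m}\ne0$. Since
$\delta(C(x))$ is continuous in $x$ for the uniform norm, nondegeneracy
is an open condition. Density is shown in the Appendix, which completes
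the proof of (iii).

Near a harmonic waveform $\tilde x$, the uncontrolled harmonics are also
small. Let $\max|x-\tilde x|\le\epsilon$, with $\epsilon\le1$ so small
that $\delta(C(x))\ge\delta(C(\tilde x))/2$. Choose the feedback $h$ as
above, and let $\tilde h$ be formed from $\tilde x$ with the same gains
and delays. Equation~(\ref{gain}) gives
$\max|h-\tilde h|\le c\,\epsilon|y|$, where $c$ depends only on $S$ and
$\tilde x$. Since $\tilde h$ has degree at most $S$, we have
$H_l=Z_{-l}(h-\tilde h)_l$ for $|l|>S$. The Cauchy--Schwarz and Bessel
inequalities then give
\begin{equation}
 \max|H-T|\le c\,\epsilon\,|y|\Bigl(\sum_{|l|>S}|Z_l|^2\Bigr)^{1/2}.
\end{equation}
This is a rigorous form of the estimate $O(\epsilon Z_{S+1})$
anticipated in Sec.~IV\,B of Ref.~\cite{kori08}.

\section{Concluding Remarks}
For a harmonic waveform, the design theorem uses a single property of
the feedback: its $n^{\rm th}$ term produces an interaction function of
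degree exactly $n$. The same proof therefore works if $x^n$ is replaced
by any real polynomial in $x$ of degree $n$. For a nondegenerate
waveform, the same number of gains and delays still controls the
harmonics up to order $S$.

The argument for inharmonic waveforms gives existence and a bound on the
gains, but no formula for the parameters. All the results concern the
phase model (\ref{H}), whose use for a physical system requires $K$ and
$K\tau_n$ to be small.

\appendix
\section{Density of the Nondegenerate Waveforms}
Let $V$ be the space of real trigonometric polynomials with zero mean
and degree at most $L$, where $L\ge S^2$. We show that almost every
$x\in V$ is nondegenerate. Density then follows from the Weierstrass
approximation theorem, since $L$ can be arbitrarily large.

The map $x\mapsto C(x)$ is polynomial on $V$, and its derivative in the
direction $v$ has entries $n(x^{n-1}v)_l$. We claim that this derivative
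is onto at $x=\cos S\phi$. Otherwise there are complex numbers $b_{ln}$,
not all zero, such that ${\rm Re}\sum_{l,n}b_{ln}(x^{n-1}v)_l=0$ for all
$v\in V$. This says that
\begin{equation}
 Q=\sum_{n=1}^S x^{n-1}q_n,\qquad
 q_n(\phi)={\rm Re}\sum_{l=1}^S b_{ln}e^{il\phi},
\end{equation}
is orthogonal to $V$. As $Q$ has degree at most $S^2\le L$, it must be
constant. Let $m$ be the largest index with $q_m\ne0$. The term
$x^{m-1}q_m$ has degree greater than $(m-1)S$, and all earlier terms
have degree at most $(m-1)S$. So $Q$ is not constant, and the claim
follows.

Some maximal minor of the real derivative is thus a nonzero polynomial
on $V$. Outside its zero set, which is null, the map $x\mapsto C(x)$ is
a submersion, that is, a projection in suitable local coordinates. The
set $B$ is null by Sec.~\ref{sec:inharmonic}\,A, so Fubini's theorem
shows that $\{x\in V: C(x)\in B\}$ is null. $\square$

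\begin{thebibliography}{99}
\bibitem{winfree80} A. T. Winfree, {\it The Geometry of Biological Time}
(Springer, New York, 1980).
\bibitem{kuramoto84} Y. Kuramoto, {\it Chemical Oscillations, Waves, and
Turbulence} (Springer, Berlin, 1984).
\bibitem{kiss07} I. Z. Kiss, C. G. Rusin, H. Kori, and J. L. Hudson,
Science {\bf 316}, 1886 (2007).
\bibitem{rusin10} C. G. Rusin, H. Kori, I. Z. Kiss, and J. L. Hudson,
Philos. Trans. R. Soc. A {\bf 368}, 2189 (2010).
\bibitem{rusin11} C. G. Rusin, S. E. Johnson, J. Kapur, and J. L.
Hudson, Phys. Rev. E {\bf 84}, 066202 (2011).
\bibitem{bick17} C. Bick, M. Sebek, and I. Z. Kiss, Phys. Rev. Lett.
{\bf 119}, 168301 (2017); arXiv:1705.05812.
\bibitem{namura25} N. Namura, R. Muolo, and H. Nakao, arXiv:2510.14501
(2025).
\bibitem{muolo26} R. Muolo, H. Nakao, and C. Bick, arXiv:2609.20632
(2026).
\bibitem{kori08} H. Kori, C. G. Rusin, I. Z. Kiss, and J. L. Hudson,
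Chaos {\bf 18}, 026111 (2008); arXiv:0806.0705.
\bibitem{hansel93} D. Hansel, G. Mato, and C. Meunier, Phys. Rev. E
{\bf 48}, 3470 (1993).
\bibitem{deimling85} K. Deimling, {\it Nonlinear Functional Analysis}
(Springer, Berlin, 1985).
\bibitem{fadell82} E. R. Fadell, S. Y. Husseini, and P. H. Rabinowitz,
Trans. Amer. Math. Soc. {\bf 274}, 345 (1982).
\bibitem{ize89} J. Ize, I. Massab\`o, and A. Vignoli, Trans. Amer. Math.
Soc. {\bf 315}, 433 (1989).
\end{thebibliography}

\end{document}
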